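# Globally Convergent Set-Point Coordination in Resource Sharing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order agents that compete for a limited resource through saturated inputs. Agner, Kergus, Rantzer, Tarbouriech and Zaccarian showed that, for M-matrix couplings and a restricted class of constant disturbances, PI control with a rank-one anti-windup signal has an equilibrium minimizing the infinity-norm of the state. They conjectured global convergence. We propose locally tuned PI controllers that follow one broadcast set-point and use no model of the coupling. For a class of nonlinear competitive couplings containing all M-matrices, and for every constant disturbance, all solutions converge to the set of closed-loop equilibria. These minimize the infinity-norm whenever the rank-one law has an equilibrium at all. For other disturbances they are at least as good as any equilibrium of any model-free controller that retains the original optimality guarantee. We also disprove the conjecture for three or more agents and every tuning, and prove it under a matching condition on the integral gains and a small anti-windup gain. Finally, for six or more agents, no smooth finite-dimensional model-free controller makes the optimum globally attractive and exponentially stable for all plants of the original class.

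## 1 Introduction

This paper concerns agents that draw on a common resource which may be too small to satisfy them all. District heating is the guiding application: in cold weather, a building that opens its valve takes flow from the others, and one would like to spread the shortage evenly [4]. We use the model

$$\dot x=-Ax+b(\operatorname{sat}(u))+w, \tag{1}$$

where $x\in\mathbb R^n$ collects the deviations from the reference levels, $A$ is positive diagonal, $b$ is the coupling and $w$ is constant. Controllers that minimize a quadratic stationary cost in linear networks are given in [5]. Our cost is the worst deviation $\|x\|_\infty$.

Agner et al. [1] treat $A=I$ and $b(v)=Bv$, where $B$ is an M-matrix whose inverse $M$ has positive entries. Their controller is

$$\dot z=x+\beta\mathbf 1\mathbf 1^T\operatorname{dz}(u),\qquad u=-Px-Rz, \tag{2}$$

with $\beta>0$ and positive diagonal $P,R$, whose entries are $p_i,r_i$. Put $m=M\mathbf 1$. They show that the loop has an equilibrium exactly when

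$$\max_i\frac{M_iw-1}{m_i}\le\min_j\frac{M_jw+1}{m_j}. \tag{3}$$

Their main theorem states that this equilibrium uniquely minimizes $\|x\|_\infty$ under the following hypothesis.

**(H)** Inequality (3) is strict, and either $\operatorname{dz}(Mw)=0$ or $|\operatorname{dz}(M_iw)|/m_i$ has a unique maximizing index.

Their Conjecture 1 asserts global convergence under (H) when $p_i>r_i$ for all $i$.

Later work showed that fully decentralized anti-windup PI control is globally stabilizing, but it minimizes a weighted 1-norm [2, 3]. The strongest results we know for the infinity-norm are due to Agner and Rantzer [3]. For nonlinear $b$, they prove that an equilibrium of (2) is optimal if it exists. They prove global stability, under further tuning rules, when $b(-\mathbf 1)+w<0<b(\mathbf 1)+w$, so that the disturbance can be rejected completely. This leaves open convergence during an actual shortage, and says nothing about disturbances for which (2) has no equilibrium.

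We make three contributions.

1. We give a model-free controller that converges globally to its set of equilibria, for every constant $w$ and every coupling in a class containing those of [1, 3] (Theorem 3). The equilibria minimize $\|x\|_\infty$ whenever (2) has an equilibrium, without (H) (Theorem 1). For the remaining disturbances they are best among the *balanced* equilibria defined below. No model-free controller with the guarantee of [1] has a better equilibrium (Theorem 2).
2. We show that Conjecture 1 of [1] is false for every $n\ge3$ and all gains (Theorem 4). It becomes true if $R$ satisfies a matching condition with $B$ and $\beta$ is small (Theorem 5).
3. For $n\ge6$, we show that the failure is shared by all smooth finite-dimensional model-free controllers with an exponentially stable, robustly optimal equilibrium during a shortage (Theorem 6).

Several ingredients are borrowed. Our local loops are those of [2, 3], and their 1-norm Lyapunov function comes from [3]. Moving a set-point according to the most open valve is the idea of valve position control [6]. The decreasing gain follows adaptive low-gain integral control [7, 8]. The proof of Theorem 5 uses a multiplier of Popov and Zames–Falb type [9].

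Section 2 states the problem and the controller. Sections 3, 4 and 5 treat equilibria, optimality and stability. Section 6 gives examples and Section 7 concludes.

*Notation:* $M_i$ is row $i$ of $M$, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-ones vector. Vector inequalities are entrywise, as are $\operatorname{sat}(u)=\max(-1,\min(u,1))$ and $\operatorname{dz}(u)=u-\operatorname{sat}(u)$. The median of three numbers is $\operatorname{med}$, and $|\cdot|$ is the Euclidean or spectral norm. M-matrices are nonsingular. We use that their inverses are nonnegative, and positive in the irreducible case [11].

## 2 System Description and Problem Formulation

### 2.1 System Description

Let $A=\operatorname{diag}(a_i)$ and $v=\operatorname{sat}(u)$.

**Assumption 1.** The map $b:[-1,1]^n\to\mathbb R^n$ is continuous, and $b_i$ is nonincreasing in $v_j$ for $j\ne i$. For some $\eta>0$, the function $\eta^Tb$ is strictly increasing in every $v_j$.

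This weakens [3, Assumption 1], where $b_i$ must decrease strictly. Every M-matrix qualifies, with $\eta^T=\mathbf 1^TB^{-1}$.

We call $B$ *admissible* if it is an M-matrix with positive inverse. An *M-plant* is a plant as in [1], with $A=I$, $b(v)=Bv$ and $B$ admissible. The closure $\mathcal C$ of the admissible matrices contains every matrix with nonnegative diagonal and nonpositive off-diagonal entries that is triangular after relabelling the agents. To see this, add $\epsilon I$ and subtract a much smaller multiple of $\mathbf 1\mathbf 1^T$.

### 2.2 Problem Formulation

The equilibria of (1) are the pairs $(X(v),v)$, where $X(v)=A^{-1}(b(v)+w)$. The allocation problem is

$$\text{minimize }\|x\|_\infty\quad\text{subject to }x=X(v),\quad -\mathbf 1\le v\le\mathbf 1. \tag{4}$$

**Definition 1.** An equilibrium $(x,v)$ is *uniform* if $x$ is a multiple of $\mathbf 1$. It is *balanced* if there are no $i,j$ with $x_i<x_j$, $v_i<1$ and $v_j>-1$.

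Thus one building may be colder than another only if its own valve is fully open or the other's is closed. Equivalently, there is a *level* $\theta$ such that

$$x_i<\theta\Rightarrow v_i=1,\qquad x_i>\theta\Rightarrow v_i=-1.$$

Indeed, any $\theta$ between $\sup\{x_j:v_j>-1\}$ and $\inf\{x_i:v_i<1\}$ will do.

Every equilibrium of (1), (2) is uniform. For an M-plant, the uniform equilibria are $(\theta\mathbf 1,\theta m-Mw)$ with $\theta$ between the two sides of (3). They exist exactly when (3) holds.

**Problem 1.** Without knowledge of $b$ or $w$, drive (1) from every initial state to equilibria that minimize $\|x\|_\infty$ among all balanced equilibria, and that solve (4) whenever a uniform equilibrium exists.

Theorem 2 will justify the restriction to balanced equilibria.

### 2.3 Proposed Feedback Controller

Each agent runs a PI controller with local anti-windup. Its integrator follows a common set-point $\theta$:

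$$\dot z_i=x_i-\theta+s_i\operatorname{dz}(u_i),\qquad u_i=-p_ix_i-r_iz_i. \tag{5a}$$

A coordinator generates $\theta$ by

$$\dot\theta=-\frac{h(g)}{1+\ell},\qquad \dot\ell=|\dot\theta|,\qquad \ell(0)\ge0. \tag{5b}$$

The signal $g$ is formed from

$$g_1=\max_iu_i-1,\qquad g_2=\min_iu_i+1,\qquad g_3=\max_ix_i+\min_ix_i$$

by the rule

$$g=\begin{cases}\operatorname{med}(g_1,g_2,g_3),&g_1\le g_2,\\ \operatorname{med}(g_1,g_2,-g_3),&g_1>g_2.\end{cases} \tag{6}$$

This function is continuous and piecewise affine, hence Lipschitz. It always lies between $g_1$ and $g_2$.

**Assumption 2.** The gains are positive, with $a_ip_i>r_i$ and $p_is_i\le1$. The function $h$ is bounded and Lipschitz, and $gh(g)>0$ for $g\neq0$.

Each agent can meet its conditions knowing only a lower bound on its own $a_i$. The coordinator collects four extreme values and broadcasts one scalar, whatever the size of the network. We write $S=\operatorname{diag}(s_i)$.

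## 3 Closed-Loop Equilibria

Assumption 1 is in force throughout this section. We first fix $\theta$, and then find the set-points at which the coordinator is at rest.

### 3.1 Equilibria for a Fixed Set-Point

Part (i) of the next lemma is a standard property of M-functions [10]. Part (ii) is a variant of [3, Lemma 1].

**Lemma 1.** Let $v,v'\in[-1,1]^n$.

(i) If $v\not\le v'$, there is an $i$ with $v_i>v_i'$ and $X_i(v)>X_i(v')$.

(ii) There is a continuous function $\rho\ge0$, positive for $v\neq v'$, such that

$$\sum_i\eta_i\varsigma_i\big(b_i(v)-b_i(v')\big)\ge\rho(v,v')$$

whenever $|\varsigma_i|\le1$ and $\varsigma_i(v_i-v_i')=|v_i-v_i'|$ for all $i$. If $b(v)=Bv$, then $\rho=\sum_j(\eta^TB)_j|v_j-v_j'|$.

*Proof.* (i) Let $v''=\min(v,v')$. Since $\eta^Tb(v)>\eta^Tb(v'')$, some $i$ has $b_i(v)>b_i(v'')$. This is impossible if $v_i=v_i''$. Hence $v_i>v_i''=v_i'$, and then $b_i(v'')\ge b_i(v')$.

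(ii) Pass from $v'$ to $v$ one coordinate at a time, and let $\Delta^j$ be the increment of $b$ in step $j$. If $v_j>v_j'$, then $\varsigma_j=1$ and $\Delta^j_i\le0$ for $i\ne j$. Therefore $\sum_i\eta_i\varsigma_i\Delta^j_i\ge\eta^T\Delta^j>0$. The case $v_j<v_j'$ is symmetric. Take $\rho=\sum_j|\eta^T\Delta^j|$. ∎

For constant $\theta$, the equilibria of (1), (5a) correspond to the solutions of

$$X(\operatorname{sat}(u))+S\operatorname{dz}(u)=\theta\mathbf 1. \tag{7}$$

**Lemma 2.** Equation (7) has a unique solution $\bar u(\theta)$. Each $\bar u_i$ is continuous, strictly increasing and onto $\mathbb R$. With $\bar v=\operatorname{sat}(\bar u)$ and $\bar x=X(\bar v)$, the balanced equilibria are exactly the pairs $(\bar x(\theta),\bar v(\theta))$.

*Proof.* By Brouwer's theorem, $v\mapsto\operatorname{sat}(v+S^{-1}(\theta\mathbf 1-X(v)))$ has a fixed point. Then $u=v+S^{-1}(\theta\mathbf 1-X(v))$ solves (7). The fixed point equation says precisely that $(X(v),v)$ is balanced with level $\theta$, which gives the last claim.

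Let $u,u'$ solve (7) for $\theta\le\theta'$. If $v\not\le v'$, row $i$ of (7), with $i$ from Lemma 1(i), gives $\theta>\theta'$. So $v\le v'$. If $u_i\ge u_i'$ for some $i$, then $v_i=v_i'$ and $X_i(v)\ge X_i(v')$. Hence

$$0\ge\theta-\theta'\ge s_i(u_i-u_i')\ge0.$$

This proves strict monotonicity and, by symmetry, uniqueness. Finally, $s_i\bar u_i(\theta)-\theta$ is bounded and $\bar u$ has a closed graph. So $\bar u_i$ is continuous and onto. ∎

Let $\bar g_1,\bar g_2,\bar g_3,\bar g$ be the coordinator's signals evaluated at $(\bar x(\theta),\bar u(\theta))$. By Lemma 2, $\bar g_1$ and $\bar g_2$ are strictly increasing and have unique zeros $\theta_1$ and $\theta_2$. Put $x_{\min}(\theta)=\min_i\bar x_i(\theta)$ and $x_{\max}(\theta)=\max_i\bar x_i(\theta)$.

**Lemma 3.** (i) If $X(v)\ge\theta_1\mathbf 1$, then $v\ge\bar v(\theta_1)$, and $X_k(v)=\theta_1$ for every $k$ with $\bar u_k(\theta_1)=1$.

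(ii) We have $x_{\min}(\theta_1)=\theta_1$, and $x_{\min}$ is nonincreasing on $[\theta_1,\infty)$.

The mirror statements also hold. In particular, $x_{\max}(\theta_2)=\theta_2$, the function $x_{\max}$ is nonincreasing on $(-\infty,\theta_2]$, and

$$\|X(v)\|_\infty\ge\max(0,-\theta_1,\theta_2)\quad\text{for all }v\in[-1,1]^n. \tag{8}$$

*Proof.* (i) If $\bar v(\theta_1)\not\le v$, Lemma 1(i) gives an $i$ with $\bar v_i(\theta_1)>-1$ and $\bar x_i(\theta_1)>X_i(v)\ge\theta_1$. This contradicts (7). Thus $v\ge\bar v(\theta_1)$ and $v_k=1$. It follows that $X_k(v)\le\bar x_k(\theta_1)=\theta_1$.

(ii) Recall that $\bar x_i=\theta-s_i\operatorname{dz}(\bar u_i)$. For $\theta\ge\theta_1$, the minimum is therefore attained at some $k$ with $\bar u_k\ge1$, and it equals $\theta_1$ at $\theta=\theta_1$. When $\theta$ grows, $\bar v_k$ stays at $1$ and the other inputs do not decrease. So $\bar x_k$ does not increase.

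Reversing all signs gives the mirror statements. By (i), $\min_iX_i(v)\le\theta_1$ for all $v$. Likewise $\max_iX_i(v)\ge\theta_2$, and (8) follows. ∎

### 3.2 Existence and Uniqueness

The loop (1), (5) is at rest exactly when $\theta\in\Theta=\{\theta:\bar g(\theta)=0\}$ and the local loops are in the corresponding steady state. The value of $\ell$ is arbitrary. Let $\mathcal E$ be the set of these rest points $(x,z,\theta)$.

**Lemma 4.** The set $\Theta$ is a nonempty compact interval between $\theta_1$ and $\theta_2$, with $\bar g<0$ to its left and $\bar g>0$ to its right. A uniform equilibrium exists if and only if $\theta_2\le\theta_1$. In that case $\Theta=\{\theta^0\}$, where $\theta^0=\operatorname{med}(\theta_1,\theta_2,0)$, and $\bar x(\theta^0)=\theta^0\mathbf 1$.

*Proof.* Since $\bar g$ lies between $\bar g_1$ and $\bar g_2$, it is negative to the left of both $\theta_1$ and $\theta_2$, and positive to the right of both.

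By (7), a uniform equilibrium $\theta\mathbf 1$ exists exactly when $\bar u(\theta)\in[-1,1]^n$, that is, when $\theta_2\le\theta\le\theta_1$. On this interval $\bar g_1\le0\le\bar g_2$ and $\bar g=\operatorname{med}(\bar g_1,\bar g_2,2\theta)$. This function is strictly increasing and vanishes at $\theta^0$.

If instead $\theta_1<\theta_2$, then on $[\theta_1,\theta_2]$

$$\bar g=\operatorname{med}(\bar g_1,\bar g_2,-x_{\min}-x_{\max}).$$

This is continuous, and nondecreasing by Lemma 3. ∎

## 4 Optimality

We now extend the main theorem of [1] to all disturbances.

**Theorem 1.** Let Assumption 1 hold, let $w$ be arbitrary, and let $(x^0,v^0)=(\bar x(\theta),\bar v(\theta))$ with $\theta\in\Theta$.

(i) The pair $(x^0,v^0)$ minimizes $\|x\|_\infty$ among all balanced equilibria.

(ii) It solves (4) if a uniform equilibrium exists, or if $\max_ix_i^0+\min_ix_i^0\ne0$.

(iii) Suppose a uniform equilibrium exists, and either the plant is an M-plant or each $b_i$ is strictly decreasing in every $v_j$, $j\neq i$. Then $(x^0,v^0)$ is the only solution of (4).

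*Proof.* If $\theta_2\le\theta_1$, then $\|x^0\|_\infty=|\theta^0|=\max(0,-\theta_1,\theta_2)$, which is optimal by (8).

Now let $\theta_1<\theta_2$. Then $\bar g_2\le0\le\bar g_1$ at $\theta$, and there are three cases.

- If $\bar g_3(\theta)<0$, then $0=\bar g=\min(\bar g_1,-\bar g_3)$, which forces $\theta=\theta_1$. Hence $\|x^0\|_\infty=-x_{\min}(\theta_1)=-\theta_1$, which is optimal by (8).
- The case $\bar g_3(\theta)>0$ is symmetric.
- If $\bar g_3(\theta)=0$, then $\|x^0\|_\infty=-x_{\min}(\theta)=x_{\max}(\theta)$. By Lemma 3, raising $\theta$ cannot decrease $-x_{\min}$, and lowering it cannot decrease $x_{\max}$. By Lemma 2, no balanced equilibrium has lower cost.

This proves (i) and (ii).

For (iii), let $(x,v)$ solve (4). If $\theta^0=0$, then $x=x^0$, and $v=v^0$ by Lemma 1(i). Otherwise we may assume by symmetry that $\theta^0=\theta_1<0$. Then $x\ge x^0$, and Lemma 3(i) gives $v\ge v^0$, $v_k=v_k^0=1$ and $x_k=x_k^0$ for some $k$. If $b_k$ is strictly decreasing in the other inputs, this forces $v=v^0$. For an M-plant, $0=v_k-v_k^0=M_k(x-x^0)$ forces $x=x^0$. ∎

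Part (i) cannot be improved without information about the plant. Consider any controller

$$\dot\xi=f_1(\xi,x),\qquad \operatorname{sat}(u)=f_2(\xi,x), \tag{9}$$

with a finite-dimensional state $\xi$. We call it *model-free* when the same $f_1,f_2$ are used for all plants under consideration. Both (2) and (5) have this form. A closed-loop equilibrium $(x,\xi)$ with input $v$ is also a closed-loop equilibrium for every M-plant with $w=x-Bv$.

**Theorem 2.** Suppose that, on every M-plant satisfying (H), all equilibria of a model-free controller solve (4). Then, on every plant satisfying Assumption 1 and for every $w$, all its equilibria are balanced. In particular, none has lower cost than the equilibria of (5).

*Proof.* Suppose an equilibrium $(x,v)$ has $x_i<x_j$, $v_i<1$ and $v_j>-1$. Choose $\theta\in(x_i,x_j)$ and put $y=\theta\mathbf 1-x$. Choose $\delta$ such that $v+\delta\in(-1,1)^n$ and $\delta_i>0>\delta_j$.

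Define a matrix $B$ by its rows:

$$B_i=\frac{y_i}{\delta_i}e_i^T,\qquad B_j=\frac{y_j}{\delta_j}e_j^T,\qquad B_l=e_l^T-c_le_i^T-c_l'e_j^T\quad(l\ne i,j).$$

Since $\delta_i$ and $\delta_j$ have opposite signs, we can choose $c_l,c_l'\ge0$ so that $B\delta=y$. After relabelling, $B$ is triangular with positive diagonal, so it is an M-matrix.

The property $v+B^{-1}y\in(-1,1)^n$ is open. It therefore holds on a nonempty open set of admissible matrices. For these matrices, with $w=x-Bv$, there is a uniform equilibrium with interior input, so (3) is strict.

Moreover, $|\operatorname{dz}(M_lw)|/m_l$ is the largest of $0$ and the two numbers

$$\frac{\pm(M_lx-v_l)-1}{M_l\mathbf 1}.$$

These are nonconstant rational functions of the row $M_l$ alone, because $x$ is not a multiple of $\mathbf 1$. For generic $M$, the values belonging to different rows are distinct, and (H) holds.

For such an M-plant the unique solution of (4) is uniform, by Theorem 1. But the controller has the nonuniform equilibrium $(x,v)$, a contradiction. The last claim follows from Theorem 1(i). ∎

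## 5 Stability Properties

### 5.1 Global Convergence of the Proposed Controller

Put $\zeta=-Rz$, $q=\operatorname{dz}(u)$, $c_i=r_i/p_i$ and $d_i=a_i-c_i>0$. In the coordinates $y=(u,\zeta)$, equations (1), (5a) become

$$\begin{aligned}\dot u_i&=d_i(\zeta_i-u_i)-p_i(b_i(v)+w_i)-r_is_iq_i+r_i\theta,\\ \dot\zeta_i&=c_i(u_i-\zeta_i)-r_is_iq_i+r_i\theta.\end{aligned} \tag{10}$$

Let $\bar y(\theta)$ be the steady state. For $\epsilon\ge0$, define the norm

$$\|y\|_\epsilon=\sum_i\frac{\eta_i}{p_i}\Big(|u_i|+\frac{d_i+\epsilon}{c_i}|\zeta_i|\Big).$$

For $\epsilon=0$ this is the Lyapunov function of [3].

**Lemma 5.** Let Assumptions 1 and 2 hold. Let tildes denote differences between two solutions of (10), with inputs $\theta(t)$ and $\theta'(t)$. There is a constant $L$, depending on $\epsilon$, such that almost everywhere

$$\frac{d}{dt}\|\tilde y\|_\epsilon\le-\rho(v,v')-\sum_i\frac{\eta_i}{p_i}\Big(r_is_i|\tilde q_i|+\epsilon|\tilde\zeta_i|-\epsilon|\tilde u_i|\Big)+L|\tilde\theta|. \tag{11}$$

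*Proof.* Let $\varsigma_i=\operatorname{sign}\tilde u_i$. Then $\varsigma_i\tilde v_i=|\tilde v_i|$, $\varsigma_i\tilde q_i=|\tilde q_i|$ and $|\tilde u_i|=|\tilde v_i|+|\tilde q_i|$. Since $r_is_i\le c_i$, we have $|c_i\tilde u_i-r_is_i\tilde q_i|\le c_i|\tilde u_i|$. Hence, almost everywhere,

$$\begin{aligned}\tfrac d{dt}|\tilde u_i|&\le d_i(|\tilde\zeta_i|-|\tilde u_i|)-p_i\varsigma_i\tilde b_i-r_is_i|\tilde q_i|+r_i|\tilde\theta|,\\ \tfrac d{dt}|\tilde\zeta_i|&\le c_i(|\tilde u_i|-|\tilde\zeta_i|)+r_i|\tilde\theta|.\end{aligned}$$

Form the weighted sum and apply Lemma 1(ii). ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $w$ be arbitrary.

(i) Along every solution of (1), (5), the state $(x,z,\theta)$ is bounded and converges to the set $\mathcal E$. Thus (5) solves Problem 1.

(ii) If $b(v)=Bv$ with $B$ an M-matrix, then $\ell$ is bounded and $(x,z,\theta)$ converges to a point of $\mathcal E$.

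(iii) If in addition $h'(0)=0$, for example $h(g)=\operatorname{sat}(g)^3$, then $\mathcal E$ is Lyapunov stable, uniformly in $\ell(0)\ge0$.

*Proof.* Put $\kappa=1/(1+\ell)\le1$ and $D=\operatorname{dist}(\theta,\Theta)$. The vector field grows at most linearly, so solutions exist for all $t\ge0$.

*Boundedness.* The signals $x$ and $\dot\theta$ are bounded because $b$ and $h$ are. Substituting $q_i=\zeta_i-p_ix_i-v_i$ in (10) gives

$$\tfrac d{dt}(s_i\zeta_i-\theta)=-r_is_i(s_i\zeta_i-\theta)+O(1).$$

Hence $s_iu_i-\theta$ is bounded. When $|\theta|$ is large, $g_1$ and $g_2$, and therefore $g$, have the sign of $\theta$. So $\theta$ is bounded, and then so is $y$.

*Tracking.* Either $\ell$ is bounded and $\theta$ converges, or $\ell\to\infty$ and $\dot\theta\to0$. In both cases $\theta(t+\cdot)-\theta(t)\to0$ uniformly on compact intervals.

Take any sequence $t_j\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $y(t_j+\cdot)$ converges locally uniformly to a bounded solution of (10) on $\mathbb R$, with a constant set-point $\theta_\infty$. Let $\tilde y$ be its difference from $\bar y(\theta_\infty)$.

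By (11) with $\epsilon=0$, the bounded function $\|\tilde y\|_0$ is nonincreasing, and a continuous positive definite function of $\tilde u$ is integrable over $\mathbb R$. Since $\tilde u$ is bounded and Lipschitz, $\tilde u\to0$ as $t\to-\infty$. The bounded solution of

$$\dot{\tilde\zeta}_i=-c_i\tilde\zeta_i+c_i\tilde u_i-r_is_i\tilde q_i$$

then also tends to zero as $t\to-\infty$. Thus $\|\tilde y\|_0\equiv0$. As the sequence $t_j$ was arbitrary, $y-\bar y(\theta)\to0$ as $t\to\infty$, and so $g-\bar g(\theta)\to0$.

*Proof of (i).* Fix $\delta>0$. By Lemma 4 and the previous step, there is a $c>0$ such that, for large $t$, we have $\dot D\le-c\kappa$ whenever $D\ge\delta$. Since $\ell$ grows at most linearly, $\int_0^\infty\kappa\,dt=\infty$. Hence $\limsup D\le\delta$. This proves convergence to $\mathcal E$, and Theorem 1 gives the claim about Problem 1.

*Proof of (ii) and (iii).* Now $\rho$ dominates a positive multiple of $\sum_i|\tilde v_i|$. For a small $\epsilon>0$, inequality (11) therefore gives

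$$\tfrac d{dt}\|\tilde y\|_\epsilon\le-\mu\|\tilde y\|_\epsilon+L|\tilde\theta|$$

with $\mu>0$. Applied to two steady states, this shows that $\bar y$ is Lipschitz with constant $K=L/\mu$.

Let $e=\|y-\bar y(\theta)\|_\epsilon$. Comparing $y$ near time $t$ with the steady state for $\theta(t)$ gives, almost everywhere,

$$\dot e\le-\mu e+K|\dot\theta|.$$

Also $|g-\bar g(\theta)|\le L_ge$ for a constant $L_g$. Define $\Lambda(e)=\sup_{0<|a|\le L_ge}|h(a)/a|$ and $\Lambda(0)=0$. This function is bounded because $h$ is Lipschitz.

If $g\,\bar g(\theta)>0$, Lemma 4 gives $\dot D=-|\dot\theta|$. Otherwise $|g|\le L_ge$, and so $\dot D\le|\dot\theta|\le\kappa\Lambda(e)L_ge$. In both cases

$$\dot D\le-|\dot\theta|+2\kappa\Lambda(e)L_ge.$$

The function $V=e+2KD$ thus satisfies

$$\dot V\le-\big(\mu-4KL_g\kappa\Lambda(e)\big)e-K|\dot\theta|. \tag{12}$$

If $\ell$ were unbounded, the bracket would eventually be positive. Then $\int|\dot\theta|\,dt<\infty$, which contradicts $\dot\ell=|\dot\theta|$. So $\ell$ is bounded and $\theta$ converges. Together with (i), this proves (ii).

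If $h'(0)=0$, then $\Lambda(e)\to0$ as $e\to0$. By (12), all small sublevel sets of $V$ are invariant, for any $\ell\ge0$. They form a neighbourhood basis of $\mathcal E$, which proves (iii). ∎

### 5.2 The Rank-One Anti-Windup Controller

We return to M-plants and the controller (2). Call $(x^0,v^0)$ a *bottleneck pair* if $x^0=\theta^0\mathbf 1$ with $\theta^0<0$, one entry $v_k^0$ equals $1$, and the other entries lie in $(-1,1)$. Given any admissible $B$, put $w=x^0-Bv^0$. Then

$$\frac{M_iw\pm1}{m_i}=\theta^0+\frac{\pm1-v_i^0}{m_i}.$$

It follows that (H) holds and that the pair is the solution of (4).

**Theorem 4.** For every $n\ge3$ and all positive $P,R,\beta$, there is an M-plant satisfying (H) on which the equilibrium of (2) is unstable and attracts only a set of initial states of Lebesgue measure zero. Hence Conjecture 1 of [1] is false.

*Proof.* Use the bottleneck pair $(-\mathbf 1,e_3)$. The equilibrium has $u^0=(1+1/\beta)e_3$, and it is unique by [1, Lemma 2]. Near it, the deviations obey exactly

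$$\dot x=-x+B(u-u_3e_3),\qquad \dot z=x+\beta\mathbf 1u_3,\qquad u=-Px-Rz. \tag{13}$$

First take $B=-\gamma(e_2e_1^T+e_3e_2^T)\in\mathcal C$, with $\gamma>0$. The agents $i>3$ do not influence the first three. With $\pi_i=p_i\lambda+r_i$, a mode $e^{\lambda t}$ of the first three agents, with $\lambda\ne-1$, satisfies

$$\lambda u_1=-\beta r_1u_3,\qquad \lambda u_2=\frac{\gamma\pi_2}{\lambda+1}u_1-\beta r_2u_3,\qquad (\lambda+\beta r_3)u_3=\frac{\gamma\pi_3}{\lambda+1}u_2.$$

So every root $\lambda\notin\{0,-1\}$ of

$$\lambda^2(\lambda+1)^2(\lambda+\beta r_3)+\beta\gamma r_2\lambda(\lambda+1)\pi_3+\beta\gamma^2r_1\pi_2\pi_3$$

is an eigenvalue of (13). Substitute $\lambda=\gamma^{2/3}\hat\lambda$ and divide by $\gamma^{10/3}$. As $\gamma\to\infty$, the polynomial tends to $\hat\lambda^2(\hat\lambda^3+\beta r_1p_2p_3)$, which has two roots with positive real part. Hence (13) is unstable for large $\gamma$, and also for nearby admissible $B$.

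A solution that converges to the equilibrium eventually lies in the stable subspace of (13), which has measure zero. The vector field is globally Lipschitz, so its backward flow maps null sets to null sets. The basin of attraction is therefore contained in a countable union of null sets. ∎

The conjecture does hold under additional tuning conditions. Let $r=R\mathbf 1$, $T=R^{-1}P$ and $\tau=T\mathbf 1$. Put

$$\Delta=(1-\beta\mathbf 1^Tm)\operatorname{diag}(m)^{-1},\qquad \Pi=\Delta+\beta\mathbf 1\mathbf 1^T,$$

and let $\alpha$ be the least eigenvalue of the symmetric part of $\Pi MR^{-1}$.

**Theorem 5.** Consider an M-plant with the controller (2), where $p_i\ge r_i$ for all $i$ and

$$\beta\mathbf 1^Tm<1,\qquad \alpha>\beta|\tau-\mathbf 1|\big(|\tau|\,|\Pi M|+\sqrt n\big). \tag{14}$$

For every $w$ satisfying (3) and every initial state, $(x,\operatorname{sat}(u))$ converges to the unique solution of (4). Under (H), $u$ converges as well.

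Condition (14) holds for all sufficiently small $\beta$ if $N=RB\operatorname{diag}(m)$ satisfies the matching condition $N+N^T\succ0$. This is the case whenever $r^TB\ge0$.

*Proof.* We begin with the last two claims. At $\beta=0$ we have $\Pi MR^{-1}=N^{-1}$, so the first follows by continuity. If $r^TB\ge0$, then $N\mathbf 1=r>0$ and $\mathbf 1^TN\ge0$. The matrix $N+N^T$ is then strictly diagonally dominant with positive diagonal.

By (3) and [1, Lemma 1], the loop has an equilibrium. Until the final step, all variables denote deviations from it. Thus $v_i=\phi_i(u_i)$, with $\phi_i$ nondecreasing and $\phi_i(0)=0$. Put

$$\sigma=\beta\mathbf 1^T(u-v),\qquad y=Bv+\mathbf 1\sigma.$$

*Filtered variables.* Define $\hat u$ by $T\dot{\hat u}=u-\hat u$ and $\hat u(0)=0$, and put $\psi=\hat u+\dot{\hat u}$. Then

$$\psi=T^{-1}u+(I-T^{-1})\hat u,\qquad u=\psi+(T-I)\dot{\hat u}.$$

With $\partial=d/dt$, elimination of $x$ and $z$ gives

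$$(\partial+1)R^{-1}\dot u=-(T\partial+I)Bv-(\partial+1)\mathbf 1\sigma.$$

Since $(\partial+1)u=(T\partial+I)\psi$, the signal $\chi=R^{-1}\dot\psi+y$ satisfies

$$T\dot\chi=-\chi+(T-I)\mathbf 1\dot\sigma.$$

Let $\|\cdot\|$ be the norm of $L_2[0,t]$, and let $O(1)$ denote terms bounded in $t$. The transfer functions from $\dot\psi_i$ to $\dot{\hat u}_i$ and to $\dot u_i$ are $1/(\lambda+1)$ and $(\tau_i\lambda+1)/(\lambda+1)$, with gains $1$ and $\tau_i$. Also $|\dot\sigma|\le\beta\sum_i|\dot u_i|$ almost everywhere. Therefore

$$\|\dot{\hat u}\|\le\|\dot\psi\|+O(1),\qquad \|\chi\|\le\beta|\tau-\mathbf 1|\,|\tau|\,\|\dot\psi\|+O(1). \tag{15}$$

*Storage function.* Let $\Phi_i(a)=\int_0^a\phi_i\ge0$, and define

$$V=\sum_i\Delta_{ii}\big[\tau_i^{-1}\Phi_i(u_i)+(1-\tau_i^{-1})\Phi_i(\hat u_i)\big]+\frac\beta2(\mathbf 1^T\psi)^2\ge0.$$

Monotonicity gives $\phi_i(\hat u_i)\dot{\hat u}_i\le v_i\dot{\hat u}_i$. Hence $\dot V\le\dot\psi^T(\Delta v+\beta\mathbf 1\mathbf 1^T\psi)$.

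Since $\Pi m=\mathbf 1$, we have $\Pi My=\Delta v+\beta\mathbf 1\mathbf 1^Tu$. Substituting $y=\chi-R^{-1}\dot\psi$ yields

$$\dot V\le-\dot\psi^T\Pi MR^{-1}\dot\psi+\dot\psi^T\Pi M\chi-\beta(\mathbf 1^T\dot\psi)(\tau-\mathbf 1)^T\dot{\hat u}.$$

Integrating and using (14) and (15), we obtain, for some $c>0$,

$$V(t)\le V(0)-c\|\dot\psi\|^2+O(1)\|\dot\psi\|.$$

Thus $\dot\psi\in L_2$ and $V$ is bounded. Consequently $\dot{\hat u}$, $\mathbf 1^T\psi$, $\mathbf 1^Tu$ and $\sigma$ are bounded. As $x$ is bounded, so is $\dot u$, and $y$ is Lipschitz. Since $y=\chi-R^{-1}\dot\psi\in L_2$, it follows that $y\to0$.

*The limit.* In the original variables, $y=X(v)+\beta\mathbf 1\mathbf 1^T\operatorname{dz}(u)$. Let $(v^\dagger,-\theta)$ be a limit point of $(v,\beta\mathbf 1^T\operatorname{dz}(u))$. Then $X(v^\dagger)=\theta\mathbf 1$, so $\theta\in[\theta_2,\theta_1]$ and $v^\dagger=\bar u(\theta)$.

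If $\theta<0$, some entry of $v^\dagger$ equals $1$, and so $\theta=\theta_1$. If $\theta>0$, then likewise $\theta=\theta_2$. In every case $\theta=\operatorname{med}(\theta_1,\theta_2,0)=\theta^0$. Hence $v\to\bar v(\theta^0)$ and $x\to\theta^0\mathbf 1$, which is the solution of (4).

Under (H) we have $\theta_2<\theta_1$, so $\bar v(\theta^0)$ does not contain both $1$ and $-1$. All dead-zones thus eventually have the same sign. If $\theta^0=0$, their sum tends to zero, and hence each does. If $\theta^0\neq0$, then by (H) exactly one entry of $\bar v(\theta^0)$ is saturated, and its dead-zone tends to $-\theta^0/\beta$. ∎

The condition $r^TB\ge0$ covers column diagonally dominant $B$ with equal integral gains. For any admissible $B$, it can be met by taking $r^T=\mathbf 1^TM$. Condition (14) does not involve $w$, so the shortage may be arbitrarily large.

### 5.3 An Obstruction for Smooth Controllers

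One might hope to repair (2) by adding filters or more communication. The next theorem allows any finite order and full access to $x$.

**Theorem 6.** Let $n\ge6$. Suppose a model-free controller (9), applied to an M-plant $(B^0,w^0)$, has an equilibrium $(x^0,\xi^0)$ with the following properties:

(a) its state and input form a bottleneck pair, and $f_1,f_2$ are $C^1$ near it;

(b) its Jacobian is Hurwitz;

(c) its continuation in $w$ solves (4) for all $w$ near $w^0$.

Then there is an M-plant satisfying (H) for which the same point is an optimal equilibrium whose Jacobian has an eigenvalue with positive real part.

*Proof.* Let $n$ be the bottleneck agent. Its input is at its maximum, so the last row of the derivative of $f_2$ vanishes. Write the linearized controller as $v=(\lambda+1)F(\lambda)x$. Then $F$ is real rational and its last row is zero.

For every admissible $B$, the choice $w=x^0-Bv^0$ satisfies (H) and keeps the equilibrium optimal. The characteristic polynomial of the Jacobian is

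$$(\lambda+1)^n\det(\lambda I-\partial_\xi f_1)\det(I-F(\lambda)B).$$

Suppose the conclusion is false. By continuity of eigenvalues, $\det(I-F(\lambda)B)$ then has no zero with $\operatorname{Re}\lambda>0$ for any $B\in\mathcal C$.

*Step 1: integral action.* Let $Y=(I-B^0F)^{-1}$ and $U=FY$. By (b), both are finite at $0$. The solution of (4) is uniform for $w$ near $w^0$, so (c) gives $Y(0)=\partial x/\partial w=\mathbf 1\pi^T$ for some vector $\pi$.

With $M=(B^0)^{-1}$, the identity $Y=I+B^0U$ gives $U(0)=m\pi^T-M$. The last row of $U$ is zero, so $\pi^T=M_n/m_n$. For $i<n$ it follows that

$$Y(0)B^0e_i=0,\qquad U(0)B^0e_i=-e_i.$$

Since $U_i=F_iY$, the row $F_i$ cannot be finite at $0$. Thus

$$F_i(\lambda)=\lambda^{-\nu_i}(L_i+O(\lambda))$$

with an integer $\nu_i\ge1$ and a real row $L_i\ne0$. Moreover $L_iY(0)=\lim_{\lambda\to0}\lambda^{\nu_i}U_i(\lambda)=0$, so $L_i\mathbf 1=0$. Set $L_n=0$ and $\nu_n=0$, and let $L$ be the matrix with rows $L_i$.

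*Step 2: rescaling.* The set $\mathcal C$ is invariant under positive column scaling. Replace $B$ by $B\operatorname{diag}(\epsilon^{\nu_i})$ and $\lambda$ by $\epsilon\lambda$, and let $\epsilon\to0$. The determinant converges locally uniformly to

$$\delta_B(\lambda)=\det\big(I-\operatorname{diag}(\lambda^{-\nu_i})LB\big),$$

which tends to $1$ as $\lambda\to\infty$. By Hurwitz's theorem, $\delta_B$ has no zero with $\operatorname{Re}\lambda>0$ for any $B\in\mathcal C$.

Let $i<n$. The choice $B=-e_je_i^T$, $j\ne i$, gives $\delta_B=1+L_{ij}\lambda^{-\nu_i}$. Hence $L_{ij}\ge0$, and consequently $L_{ii}<0$. The choice $B=e_ie_i^T$ then gives $\nu_i\le2$.

For distinct $i,i',j,j'$, take $B=-\gamma(e_je_i^T+e_{j'}e_{i'}^T)$. Then

$$\delta_B(1)=1+\gamma(L_{ij}+L_{i'j'})+\gamma^2(L_{ij}L_{i'j'}-L_{ij'}L_{i'j}).$$

This has no root $\gamma>0$, so the last bracket is nonnegative. Exchanging $j$ and $j'$, we conclude that

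$$L_{ij}L_{i'j'}=L_{ij'}L_{i'j}. \tag{16}$$

*Step 3: rank-one structure.* We claim that there are a probability vector $\omega$, an index $d$ with $\omega_d>0$, and three indices $i\notin\{d,n\}$ for which $L_i$ is a positive multiple of $\omega^T-e_i^T$. Furthermore, two of these three indices have total $\omega$-weight below $1/2$.

Suppose first that some row $i_0$ has exactly one positive entry, in column $j_0$. Consider the rows $i\notin\{i_0,j_0,n\}$, of which there are at least three. By (16), their positive entries lie in the columns $i_0$ and $j_0$, and their restrictions to these columns are proportional. The claim holds with $\omega$ supported on $\{i_0,j_0\}$.

Otherwise every row $i<n$ has at least two positive entries. Choose $L_{i_0d}>0$, and let $J$ be the set of indices other than $d$ and $n$. Each row $i\in J\setminus\{i_0\}$ has a positive entry outside column $i_0$, so (16) gives $L_{id}>0$.

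By (16) again, the ratio $L_{ij}/L_{id}$ is the same for all $i\in J\setminus\{j\}$. Normalize these ratios to a probability vector $\omega$. Since $L_i\mathbf 1=0$, every row $i\in J$ is a positive multiple of $\omega^T-e_i^T$. The set $J$ has at least four elements and total weight below $1$. Its two lightest elements therefore have total weight below $1/2$, which proves the claim.

*Step 4: an unstable chain.* Relabel the three indices as $1,2,3$, in any order, and $d$ as $4$. Let $-B$ be a nonnegative combination of $e_2e_1^T$, $e_3e_2^T$ and $e_4e_3^T$. Absorbing positive factors into arbitrary gains $\gamma_i\ge0$, and writing $G_i=\gamma_i\lambda^{-\nu_i}$, we get

$$\begin{aligned}\delta_B&=\det\left(I+\operatorname{diag}(G_1,G_2,G_3)\begin{bmatrix}\omega_2&\omega_3&1\\ \omega_2-1&\omega_3&1\\ \omega_2&\omega_3-1&1\end{bmatrix}\right)\\ &=1+\omega_2G_1+\omega_3G_2+G_3+\omega_3G_1G_2+G_2G_3+G_1G_2G_3.\end{aligned}$$

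Recall that a real cubic $\lambda^3+k_1\lambda^2+k_2\lambda+k_3$ with $k_1k_2<k_3$ has a root with positive real part.

If $\nu_3=2$, take $\gamma_1=0$ and $\gamma_2=\gamma_3=1$. The numerator of $\delta_B$ is

$$\lambda^3+\omega_3\lambda^2+\lambda+1\qquad\text{or}\qquad\lambda^4+(1+\omega_3)\lambda^2+1.$$

Since $0\le\omega_3<1$, both have a root with positive real part, contradicting Step 2. The order of the indices was arbitrary, so $\nu_1=\nu_2=\nu_3=1$.

Now order the indices so that $\omega_2+\omega_3<1/2$, and take $\gamma_1=4$ and $\gamma_3=1$. Then

$$\lambda^3\delta_B=\lambda^3+(1+4\omega_2+\omega_3\gamma_2)\lambda^2+\gamma_2(1+4\omega_3)\lambda+4\gamma_2.$$

We have $(1+4\omega_2)(1+4\omega_3)\le(1+2\omega_2+2\omega_3)^2<4$. For small $\gamma_2>0$ the cubic therefore has a root with positive real part, again contradicting Step 2. ∎

In particular, for $n\ge6$, no model-free controller that is $C^1$ near its bottleneck equilibria makes the optimum a globally attractive, exponentially stable equilibrium on all M-plants satisfying (H). Global attractivity would make the equilibrium unique and would imply (c), so Theorem 6 would apply. The controller (5) falls outside the theorem, since it is nonsmooth at such equilibria and has an adaptive gain.

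## 6 Numerical Examples

The following computations are exact.

**Failure of the conjecture.** Let $p_i=2$, $r_i=1$, $\beta=1$ and

$$B=\begin{bmatrix}1&0&-1/200\\-10&1&0\\0&-10&1\end{bmatrix},\qquad w=\begin{bmatrix}-199/200\\-1\\-2\end{bmatrix}.$$

The matrix is irreducible and its leading principal minors are $1,1,1/2$, so it is admissible. The optimum is the bottleneck pair $(-\mathbf 1,e_3)$. The characteristic polynomial of (13) has the factor

$$\lambda^5+7\lambda^4+37\lambda^3+487\lambda^2+457\lambda+111.$$

Since $7\cdot37<487$, this factor has a root with positive real part. Thus (2) misses the equilibrium from almost every initial state. With the same PI gains and $s_i=1/2$, the controller (5) reaches the optimum from every initial state.

**A disturbance violating (3).** Let $X(v)=(2v_1-v_2-6,\ 2v_2-v_1+4)$. Then $x_1\le-3$ and $x_2\ge1$ at every plant equilibrium, so (2) has no equilibrium. The unique solution of (4) is $v=(1,-1)$, $x=(-3,1)$. It is balanced, so (5) converges to it.

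**The cost of having no model.** Let $X(v)=(v_1-v_4-3,\ v_2-v_3+3,\ v_3,\ v_4)$. The optimal value of (4) is $1$, attained at $v=(1,-1,1,-1)$. Here $0\in\Theta$, with $\bar x(0)=(-2,2,0,0)$, so the best balanced cost is $2$. Theorem 1(i) therefore cannot be strengthened to optimality in (4) for all $w$. By Theorem 2, no model-free controller with the guarantee of [1] has an equilibrium of cost below $2$ on this plant.

## 7 Conclusion

Local PI controllers following one adaptive set-point converge globally to the best balanced equilibria, for every constant disturbance and every coupling satisfying Assumption 1. These equilibria minimize the worst deviation whenever a uniform equilibrium exists. The rank-one law of [1] does not converge in general, but it does under (3) with the tuning of Theorem 5.

We have not proved a convergence rate. The gain in (5b) never increases, so persistently varying disturbances would call for a reset rule and a separate analysis. We also leave open the conjecture of [1] for $n=2$, and the validity of Theorem 6 for $n\le5$.
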